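# The Least-Squares Error of Projection Cycles under the Worst and the Best Order, with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** For relaxed projections onto $N\ge3$ closed convex sets in a Hilbert space, the solutions of the cyclic system of Postolache, Nandal and Chugh are cycles that depend on the order of the sets. We compare the sum of squared distances from the barycenter of a cycle to the sets with the least-squares value, in the worst case over all families and all dimensions. Let $\theta\in(0,2)$ be the relaxation and $t=\theta/(2-\theta)$. For a prescribed order, the worst ratio is exactly $1+t^2\cot^2(\pi/N)$. If every order has a cycle and the best order is selected, the worst ratio exceeds $1$ by $t^2N+\min\{t^4N^3,t^2N^2\}$, up to absolute constant factors. Hence the worst ratio tends to $1$ as $N\to\infty$ exactly when $\theta=o(N^{-1})$ in the first case, and exactly when $\theta=o(N^{-3/4})$ in the second. For exact projections, the best order improves the worst ratio only by an asymptotic factor of $4$. We give applications to a viscosity implicit rule, to closed polygons of least energy and to split feasibility.

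**Keywords:** cyclic projections; inconsistent feasibility problem; system of variational inequalities; least squares; under-relaxation; price of anarchy

**MSC:** 47H09; 47J25; 49J40; 90C25

## 1. Introduction

Constraints obtained from measurements are often incompatible, so that the closed convex sets $C_1,\dots,C_N$ describing them have no common point. The usual substitute for a common point is a minimizer of
$$\Phi(x)=\sum_{i=1}^N\operatorname{dist}^2(x,C_i).$$
These minimizers are the fixed points of the average of the projections $P_{C_i}$ [1]. Methods that apply the projections one after another approach a cycle instead, when one exists; see [2] and the survey [3].

In 2019, Postolache, Nandal and Chugh [4], extending [5], introduced a cyclic system of $N$ generalized equilibrium problems and solved it by a viscosity implicit rule. With zero bifunctions on the whole space, operators $A_i=I-P_{C_i}$ and a common parameter $\theta\in(0,2)$, their system becomes
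$$x_i=(1-\theta)x_{i+1}+\theta P_{C_i}x_{i+1},\qquad i=1,\dots,N,\quad x_{N+1}=x_1. \tag{1}$$
Its solutions depend on how the sets are numbered. This suggests two questions. How far from minimizing $\Phi$ can a solution be? How much can be gained by renumbering?

Baillon, Combettes and Cominetti [6] proved that the cycles of three or more projections cannot be characterized as the minimizers, over $C_1\times\dots\times C_N$, of a function independent of the sets. Cycles are, however, Nash equilibria [7], so the first question asks for a price of anarchy. Their description by a skew operator on the product space, which we use below, appears in the work of Alwadani, Bauschke, Revalski and Wang [8].

The limit $\theta\to0$ for a fixed family has also been studied. Censor, Eggermont and Gordon [9] showed that the cycles of hyperplanes shrink to a least-squares solution. De Pierro conjectured the same for convex sets. The conjecture holds under additional hypotheses [10] and fails in general [11].

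The closest quantitative results concern incremental gradient methods. For $\theta$ at most of order $1/N$, the estimates of Mishchenko, Khaled and Richtárik [12] contain relative error terms of order $\theta^2N^2$ for a prescribed order and $\theta^2N$ for a shuffled order. Lower bounds on convergence rates that hold for all permutations are given in [13,14].

Motivated by these works, we answer both questions for every $\theta\in(0,2)$: the first exactly, and the second up to absolute constants. The term $\theta^2N$ suggests that $\theta=o(N^{-1/2})$ should suffice once the order is well chosen. We show that the correct condition is $\theta=o(N^{-3/4})$, even for affine subspaces. For $\theta=1$ and $N\ge20$, we construct polytopes for which all $(N-1)!$ cyclic orders lose a factor of about $N^2/(4\pi^2)$, and this is asymptotically sharp. The examples come from a lifting that imitates one joint constraint on a polygon by $N$ separate constraints on its vertices.

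## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $N\ge3$, and $C_1,\dots,C_N\subset H$ are nonempty, closed and convex. We write $\mathbf C=C_1\times\dots\times C_N$ and $\Phi_*=\inf_H\Phi$. Recall that
$$\langle P_{C_i}a-a,\ c-P_{C_i}a\rangle\ge0\qquad(a\in H,\ c\in C_i). \tag{2}$$
For $\theta\in(0,2)$, put $T_i=(1-\theta)I+\theta P_{C_i}$ and
$$t=\frac{\theta}{2-\theta},\qquad \kappa=\cot\frac\pi N,\qquad m=\frac{N-2}{3},\qquad \mu=\frac{N^2+3N-13}{15},$$
$$\Lambda=\sqrt m+\kappa\min\Big\{\frac12,\ t\sqrt m\Big\}.$$
Note that $\theta(1+t)=2t$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

**Definition 1.** An *order* is a permutation $\sigma$ of $\{1,\dots,N\}$ with a single orbit. A *$\sigma$-cycle* is a tuple $x\in H^N$ with $x_i=T_ix_{\sigma(i)}$ for all $i$. Its *barycenter* is $\bar x=\frac1N\sum_ix_i$. A family of sets is *solvable* if it has a $\sigma$-cycle for every order $\sigma$. The arithmetic mean over all orders is denoted by $\mathbb E$.

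**Definition 2.** Let $V_N(\theta)$ be the least constant such that $\Phi(\bar x)\le V_N(\theta)\Phi_*$ for every $H$, every family, every order and every cycle. Let $W_N(\theta)$ be the least constant such that every solvable family, in every $H$, has some order and some cycle with $\Phi(\bar x)\le W_N(\theta)\Phi_*$.

We call $v\in H^N$ a *polygon* and use the norm $\|v\|^2=\sum_i\|v_i\|^2$. A polygon is *centered* if $\sum_iv_i=0$. A real $N\times N$ matrix $M$ acts on polygons by $(Mv)_i=\sum_jM_{ij}v_j$. Define matrices $\Pi$ and $R_\sigma$ by
$$(\Pi v)_i=v_i-\bar v,\qquad (R_\sigma v)_i=v_{\sigma(i)}.$$
The matrix $I-R_\sigma$ is invertible on the range of $\Pi$. Let $J_\sigma$ equal $(I+R_\sigma)(I-R_\sigma)^{-1}$ on that range and zero on the constants.

**Lemma 1.** *The matrix $J_\sigma$ is skew-symmetric. Its eigenvalues on the range of $\Pi$ are $\mathrm i\cot(\pi k/N)$, $1\le k<N$, so that $\|J_\sigma\|=\kappa$. Moreover,*
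$$(J_\sigma+I)(I-R_\sigma)=2\Pi,\qquad (J_\sigma-I)(I-R_\sigma)=2\Pi R_\sigma, \tag{3}$$
$$\operatorname{tr}J_\sigma^{\mathsf T}J_\sigma=(N-1)m,\qquad \operatorname{tr}J_\sigma^4=(N-1)m\mu, \tag{4}$$
*and every centered polygon $v$ satisfies*
$$\mathbb E\|J_\sigma v\|^2=m\|v\|^2. \tag{5}$$

**Proof.** The matrix $R_\sigma$ is orthogonal, and its eigenvalues are the $N$th roots of unity. This gives the first assertions, and Equation (3) follows from the definition. The numbers $\cot(\pi k/N)$ are the roots of $(X+\mathrm i)^N-(X-\mathrm i)^N$, so Newton's identities give Equation (4).

The set of orders is invariant under conjugation. Therefore $\mathbb EJ_\sigma^{\mathsf T}J_\sigma$ commutes with all permutation matrices. Since it vanishes on the constants, it is a multiple of $\Pi$, and Equation (4) shows that it equals $m\Pi$. □

Given a $\sigma$-cycle $x$, put
$$p_i=P_{C_i}x_{\sigma(i)},\qquad u_i=\frac{p_i-x_{\sigma(i)}}{1+t}.$$
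We call $u$ the *normal polygon* of the cycle. For $\theta=1$, its vertices are, up to a scalar, the difference vectors studied in [8].

**Lemma 2.** *The normal polygon is centered and is the same for all $\sigma$-cycles. It satisfies*
$$\bar p=\bar x,\qquad \Pi x=t(I+J_\sigma)u,\qquad \Pi p=(I+tJ_\sigma)u, \tag{6}$$
$$\langle u,v\rangle\ge\|u\|^2\qquad(v\in\mathbf C). \tag{7}$$
*Furthermore, $\|u\|^2\le\Phi_*$ and*
$$\Phi(a)\le\|u\|^2+t^2\|J_\sigma u\|^2+N\|a-\bar x\|^2\qquad(a\in H). \tag{8}$$

**Proof.** The cycle equations read $(I-R_\sigma)x=2tu$, so $u$ is centered. Since $p=R_\sigma x+(1+t)u$, Equation (6) follows from Equation (3). By Equation (2) and skew-symmetry,
$$\langle u,v\rangle\ge\langle u,p\rangle=\langle u,(I+tJ_\sigma)u\rangle=\|u\|^2\qquad(v\in\mathbf C).$$
If $p',u'$ belong to another $\sigma$-cycle, then $\langle u,p'-p\rangle\ge0$ and $\langle u',p-p'\rangle\ge0$. Hence $\|u-u'\|^2=\langle u-u',p-p'\rangle\le0$.

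Taking $v_i=P_{C_i}a$ in Equation (7) gives
$$\|u\|^2\le\sum_i\langle u_i,P_{C_i}a-a\rangle\le\|u\|\sqrt{\Phi(a)},$$
so $\|u\|^2\le\Phi_*$. Finally, $\Phi(a)\le\sum_i\|a-p_i\|^2=\|\Pi p\|^2+N\|a-\bar p\|^2$, which is Equation (8). □

The next lemma is an approximate converse. It produces a family of sets from solutions of Equation (7) on a convex set of polygons that need not be a product.

**Lemma 3** (Lifting). *Let $E$ be a Euclidean space. Let $K\subset E^N$ be a nonempty polytope or affine subspace consisting of centered polygons. For $L\ge1$, put*
$$C_i^L=\{(v_i,Lv):v\in K\}\subset E\times E^N,$$
*and let $\Phi^L$ be the corresponding sum of squared distances.*

*(a) The family $(C_i^L)$ is solvable, and $\Phi^L_*\le\|y\|^2$ for every $y\in K$.*

*(b) Suppose that an order $\sigma$ and a centered polygon $u\in E^N$ satisfy*
$$z:=(I+tJ_\sigma)u\in K,\qquad \langle u,v\rangle\ge\|u\|^2\quad(v\in K). \tag{9}$$
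*Then, as $L\to\infty$, the normal polygon $u^L$ of the $\sigma$-cycles satisfies $\|u^L\|\ge\|u\|-o(1)$. Also,*
$$\Phi^L\ge\|u\|^2+t^2\|J_\sigma u\|^2-o(1),$$
*uniformly over all $\sigma$-cycles and all convex combinations of their vertices.*

**Proof.** (a) The bound follows from $\Phi^L(0,Ly)\le\|y\|^2$. It remains to find a fixed point of the product of $T_1,\dots,T_N$, taken in any order.

If $K$ is a polytope, the sets lie in a ball of some radius $r$ about the origin. Then $\|T_ia\|\le|1-\theta|\|a\|+\theta r$. Hence a sufficiently large ball is invariant under all $T_i$, and Brouwer's theorem applies.

If $K$ is affine, then $T_ia=a-\theta G_i(a-c_i)$, where $c_i\in C_i^L$ and $G_i$ is the orthogonal projection onto the normal space of $C_i^L$. The sum $X$ of these normal spaces is invariant under all $T_i$. Since
$$\|(I-\theta G_i)a\|^2=\|a\|^2-\theta(2-\theta)\|G_ia\|^2,$$
every vector fixed by the linear part of the product is orthogonal to $X$. Therefore the product has a fixed point in $X$.

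(b) All implied constants below are independent of $L$ and of the cycle. Write $p_i=(v^i_i,Lv^i)$ with $v^i\in K$, and let $u'\in E^N$ consist of the first components of $u^L$.

By Lemma 2 and part (a), $\|u^L\|\le\|z\|$. Equation (6) then shows that all $x_i$ and $p_i$ lie within distance $O(1)$ of $\bar x$. Comparing second components gives $v^i=v^1+O(1/L)$. It also shows that every convex combination of the $x_i$ has the form $(a,Lw)$ with $w=v^1+O(1/L)$. Taking first components in Equation (6), we get
$$z':=(I+tJ_\sigma)u'=\Pi(v^1_1,\dots,v^N_N)=v^1+O(1/L).$$

Apply Equation (7) to the polygon with vertices $(z_i,Lz)$. Its second components are constant and $u^L$ is centered, so
$$\langle u',z\rangle\ge\|u^L\|^2\ge\|u'\|^2=\langle u',z'\rangle .$$
Equation (9) with $v=v^1$ gives $\langle u,z'\rangle\ge\langle u,z\rangle-O(1/L)$. Adding these inequalities yields
$$\|u-u'\|^2=\langle u-u',z-z'\rangle\le O(1/L).$$
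This proves the assertion about $u^L$ and shows that $w\to z$ uniformly.

For $v\in K$, the triangle and Cauchy–Schwarz inequalities give
$$\|a-w_i\|^2\le(1+L^{-2})\big(\|a-v_i\|^2+L^2\|w-v\|^2\big).$$
Consequently,
$$(1+L^{-2})\,\Phi^L(a,Lw)\ge\sum_i\|a-w_i\|^2\ge\|\Pi w\|^2.$$
The right side tends to $\|z\|^2=\|u\|^2+t^2\|J_\sigma u\|^2$. □

## 3. Main Results

**Theorem 1.** *For all $N\ge3$ and $\theta\in(0,2)$,*
$$V_N(\theta)=1+t^2\cot^2\frac\pi N.$$
*In particular, $V_N(1)=1/\sin^2(\pi/N)$. The constant is already optimal for lines in $\mathbb R^3$, even if the barycenter is replaced by the best convex combination of the vertices.*

**Proof.** Lemma 2 gives $\Phi(\bar x)\le(1+t^2\kappa^2)\|u\|^2\le(1+t^2\kappa^2)\Phi_*$.

For optimality, number the sets so that $\sigma(j)=j+1$ modulo $N$. Take $E=\mathbb R^2$ and the regular polygon
$$u_j=\big(\cos(2\pi j/N),\ \sin(2\pi j/N)\big),$$
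which satisfies $\|J_\sigma u\|=\kappa\|u\|$. Equation (9) holds for the line $K=u+\mathbb RJ_\sigma u$. By Lemma 3 with $y=u$, we have $\Phi^L_*\le\|u\|^2$, while $\Phi^L\ge(1+t^2\kappa^2)\|u\|^2-o(1)$ on the convex hull of every $\sigma$-cycle. The sets $C_i^L$ are lines in the three-dimensional affine space $E\times LK$. □

To take advantage of the choice of order, we test the cycle of each order against the cycles of all the others.

**Theorem 2.** *Let the family be solvable, and choose a $\sigma$-cycle $x^\sigma$ for each order, with normal polygon $u^\sigma$. Then*
$$\mathbb E\|J_\sigma u^\sigma\|^2\le\Lambda^2\Phi_*\qquad\text{and}\qquad \mathbb E\,\Phi(\bar x^\sigma)\le(1+t^2\Lambda^2)\Phi_* .$$

**Proof.** If $\Phi_*=0$, both left sides vanish by Lemma 2. Otherwise, rescale so that $\Phi_*=1$. Put
$$g=\mathbb Eu^\sigma,\qquad h^\sigma=u^\sigma-g,\qquad \eta=(\mathbb E\|h^\sigma\|^2)^{1/2}.$$
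Averaging Equation (7) over the orders gives
$$\|g\|^2+\eta^2\le\langle g,v\rangle\qquad(v\in\mathbf C). \tag{10}$$

First, take $v_i=P_{C_i}a$ and pass to the infimum over $a$. Since $g$ is centered, we get $\|g\|^2+\eta^2\le\|g\|$. Hence $\|g\|\le1$ and $\eta\le1/2$.

Next, take $v=p^\sigma$. By Equation (6) and skew-symmetry,
$$\langle g,p^\sigma\rangle=\langle g,u^\sigma\rangle-t\langle J_\sigma g,h^\sigma\rangle.$$
Averaging over $\sigma$ in Equation (10), and using Equation (5), we obtain
$$\eta^2\le-t\,\mathbb E\langle J_\sigma g,h^\sigma\rangle\le t\sqrt m\,\eta .$$
Thus $\eta\le\min\{1/2,t\sqrt m\}$. By Minkowski's inequality,
$$(\mathbb E\|J_\sigma u^\sigma\|^2)^{1/2}\le\sqrt m\,\|g\|+\kappa\eta\le\Lambda .$$
The second assertion now follows from Equation (8). □

We next make all orders bad at once. Call $\rho$ *unavoidable* for a class of sets if, for every $\rho'<\rho$, there is a solvable family of $N$ sets in the class with $\Phi_*>0$ such that $\Phi\ge\rho'\Phi_*$ on the convex hull of every cycle of every order. In this case $W_N(\theta)\ge\rho$.

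**Theorem 3.** *Let $N\ge3$ and $\theta\in(0,2)$.*

*(a) For every $s\in[0,t^2m]$, the number*
$$\rho(s)=\frac{1+s+t^2(m+s\mu)}{(1+s)^2}$$
*is unavoidable for affine subspaces of $\mathbb R^{2N(N+1)}$.*

*(b) If $N\ge4$ and $t^2N\ge2\pi^2$, then $\frac14\big(2+t^2(m+\kappa^2)\big)$ is unavoidable for polytopes in $\mathbb R^{N(N+1)}$.*

**Proof.** Identify a polygon in $\mathbb R^N$ with the $N\times N$ matrix whose rows are its vertices. Matrices then act on polygons by left multiplication. Rescale the inner product of $\mathbb R^N$ so that polygons have the inner product
$$\langle X,Y\rangle=\frac{\operatorname{tr}X^{\mathsf T}Y}{N-1}.$$
Symmetric matrices are orthogonal to skew-symmetric ones, and Equation (4) gives
$$\langle\Pi,\Pi\rangle=1,\qquad \langle J_\sigma,J_\sigma\rangle=-\langle\Pi,J_\sigma^2\rangle=m,\qquad \langle J_\sigma^2,J_\sigma^2\rangle=m\mu .$$

In each part, we find one set $K$ on which Equation (9) has a solution $u^\sigma$ for every order. There are finitely many orders, so Lemma 3 applies to all of them simultaneously. Its lower bound, together with Theorem 1, also ensures that $\Phi_*^L>0$ for large $L$.

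(a) Take $E=\mathbb R^N\times\mathbb R^N$, so that a polygon is a pair of matrices. Put $a=s/(tm)\in[0,t]$ and $b=\sqrt{a(t-a)}$. Define
$$u^\sigma=(\Pi-aJ_\sigma,\ bJ_\sigma),$$
$$z^\sigma=(I+tJ_\sigma)u^\sigma=\big(\Pi+(t-a)J_\sigma-atJ_\sigma^2,\ \ bJ_\sigma+btJ_\sigma^2\big).$$
For any two orders $\sigma$ and $\tau$, the choice of $b$ gives
$$\langle u^\sigma,z^\tau\rangle=1+atm+\big(b^2-a(t-a)\big)\langle J_\sigma,J_\tau\rangle=1+s .$$
In particular, $\|u^\sigma\|^2=\langle u^\sigma,z^\sigma\rangle=1+s$. The polygon $y=((1+s)\Pi,0)$ also satisfies $\langle u^\sigma,y\rangle=1+s$.

Let $K$ be the affine hull of $y$ and all the $z^\tau$. Then Equation (9) holds for every $\sigma$. Since $a^2+b^2=at$,
$$\|J_\sigma u^\sigma\|^2=m+(a^2+b^2)m\mu=m+s\mu .$$
As $\|y\|^2=(1+s)^2$, Lemma 3 gives the assertion.

(b) Take $E=\mathbb R^N$. Let $F_\sigma$ be the orthogonal projection onto the real plane on which $J_\sigma$ has eigenvalues $\pm\mathrm i\kappa$, and put $S_\sigma=J_\sigma F_\sigma/\kappa$. Then $S_\sigma$ is skew-symmetric, its nonzero singular values are $1$ and $1$, and $J_\sigma S_\sigma=-\kappa F_\sigma$. With $c=\sqrt{(N-1)/2}$, define
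$$u^\sigma=\Pi-cS_\sigma,\qquad Y_\sigma=tJ_\sigma-cS_\sigma,\qquad z^\sigma=(I+tJ_\sigma)u^\sigma=\Pi+ct\kappa F_\sigma+Y_\sigma .$$
Thus $\|u^\sigma\|^2=2$ and $\|J_\sigma u^\sigma\|^2=m+\kappa^2$.

The hypothesis on $t$ gives
$$c\le\frac{tN}{2\pi}\le\frac{t}{\sin(2\pi/N)}=t\kappa-t\cot\frac{2\pi}N .$$
Hence $t\kappa-c\ge t|\cot(\pi k/N)|$ for $2\le k\le N-2$. It follows that every $Y_\tau$ has operator norm $t\kappa-c$, and therefore
$$\operatorname{tr}S_\sigma^{\mathsf T}Y_\tau\le2(t\kappa-c)=\operatorname{tr}S_\sigma^{\mathsf T}Y_\sigma .$$
Consequently, for all $\sigma$ and $\tau$,
$$\langle u^\sigma,z^\tau\rangle=1+\frac{2ct\kappa}{N-1}-c\langle S_\sigma,Y_\tau\rangle\ge\langle u^\sigma,z^\sigma\rangle=2 .$$
The polygon $y=2\Pi$ satisfies $\langle u^\sigma,y\rangle=2$ and $\|y\|^2=4$. Let $K$ be the convex hull of $y$ and all the $z^\tau$. Equation (9) holds for every $\sigma$, and Lemma 3 completes the proof. □

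**Theorem 4.** *For all $N\ge3$ and $\theta\in(0,2)$,*
$$\max\Big\{t^2m,\ \frac{t^2\Lambda^2}{32}\Big\}\le W_N(\theta)-1\le t^2\Lambda^2, \tag{11}$$
*and the lower bound holds already for affine subspaces. In particular,*
$$W_N(\theta)-1\asymp t^2N+\min\{t^4N^3,\ t^2N^2\}. \tag{12}$$
*If $N\ge4$ and $t^2N\ge2\pi^2$, then, with an absolute implied constant,*
$$\frac14\le\frac{W_N(\theta)}{V_N(\theta)}\le\frac14+O(N^{-1/2}). \tag{13}$$

**Proof.** The upper bound in Equation (11) follows from Theorem 2. For the lower bound, put $s=\min\{1,t^2m\}$ and $\delta=\max\{\rho(0),\rho(s)\}-1$. By Theorem 3(a), $W_N(\theta)-1\ge\delta\ge t^2m$. Since $\mu\ge m$,
$$\delta\ge\frac{t^2m-s+st^2\mu-s^2}{(1+s)^2}\ge\frac{st^2(\mu-m)}4 .$$
Thus $st^2\mu\le5\delta$. Using $\kappa^2\le N^2/\pi^2\le3\mu$, we obtain
$$t^2\Lambda^2\le2t^2m+2st^2\kappa^2\le32\delta .$$
This proves Equation (11). Equation (12) follows because $m\asymp N$ and $\kappa\asymp N$.

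The left inequality in Equation (13) follows from Theorems 1 and 3(b). For the right one, Equation (11) gives
$$\frac{W_N(\theta)}{V_N(\theta)}\le\frac1{t^2\kappa^2}+\Big(\frac12+\frac{\sqrt m}\kappa\Big)^2=\frac14+O(N^{-1/2}).\qquad\square$$

**Corollary 1.** *Let $\theta_N\in(0,2)$. As $N\to\infty$,*
$$V_N(\theta_N)\to1\iff N\theta_N\to0,\qquad\quad W_N(\theta_N)\to1\iff N^{3/4}\theta_N\to0 .$$
*For exact projections, $V_N(1)\sim N^2/\pi^2$ and $W_N(1)\sim N^2/(4\pi^2)$.*

**Proof.** Each of the four conditions in the display forces $t^2N\to0$. Then $t\sim\theta_N/2$, and the minimum in Equation (12) is eventually $t^4N^3$. Both equivalences now follow from Theorems 1 and 4. The last assertion follows from Theorem 1 and Equation (13). □

**Remark 1.** If $tN\to0$, Equation (11) gives $W_N(\theta)-1\sim t^2(N-2)/3$, in agreement with the order of the shuffling estimate in [12]. The larger term $t^4N^3$ takes over when $t$ passes $1/N$. It arises because the normal polygon may vary with the order by a relative amount of order $t\sqrt N$. The sets can direct this variation into the lowest frequencies of whichever order is chosen, where $tJ_\sigma$ magnifies it by a factor of order $tN$.

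**Remark 2.** For $\theta=1$ and $N\ge5$, Theorem 3(a) with $s=1$ shows that the ratio $(N+1)(N+7)/60$ is unavoidable for affine subspaces. Thus the quadratic loss occurs for the block Kaczmarz method under every cyclic order of the given blocks.

## 4. Applications

### 4.1. The Limit of the Viscosity Implicit Rule

Suppose that $T=T_1T_2\cdots T_N$ has a fixed point. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\lambda_n$ stay in a compact subset of $(0,1)$. By [4] (Theorem 2), applied to the system in Equation (1), the sequence
$$\xi_{n+1}=T\big((1-\alpha_n)(\lambda_n\xi_n+(1-\lambda_n)\xi_{n+1})\big)$$
converges strongly to a fixed point of $T$. This limit is a vertex of a cycle, so we need bounds at the vertices.

**Theorem 5.** *Every fixed point $x^*$ of $T$ satisfies $\Phi(x^*)\le(1+t^2N^2/2)\Phi_*$. If the family is solvable and a fixed point is chosen for each of the $N!$ numberings, then the mean of $\Phi(x^*)$ is at most $(1+t^2+2t^2\Lambda^2)\Phi_*$.*

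**Proof.** The matrix $\Pi+J_\sigma$ commutes with $R_\sigma$, so its rows have equal Euclidean norms. By Equation (4), their squared norms sum to $(N^2-1)/3$. Equation (6) therefore gives
$$N\|x_i-\bar x\|^2\le\tfrac13t^2N^2\|u\|^2.$$
The first assertion follows from Lemma 2 and $\pi^{-2}+1/3<1/2$.

A numbering amounts to an order $\sigma$ and an initial index $i$. The bound in Equation (8) at $a=x_i$ depends only on $(\sigma,i)$, because all $\sigma$-cycles have the same normal polygon. By Equation (6), its mean over $i$ is
$$(1+t^2)\|u^\sigma\|^2+2t^2\|J_\sigma u^\sigma\|^2.$$
Now apply Theorem 2. □

**Remark 3.** The lower bounds in Theorems 1 and 3 hold at every vertex. Hence the thresholds $N^{-1}$ and $N^{-3/4}$ are also exact for the limit of the rule in [4]. They cannot be improved by changing $\alpha_n$, $\lambda_n$ or the starting point.

### 4.2. Closed Polygons of Least Energy

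Let $\theta=1$, so that cycles belong to $\mathbf C$. For two sets, cycles minimize the energy
$$\mathcal E_\sigma(v)=\sum_i\|v_i-v_{\sigma(i)}\|^2$$
over $\mathbf C$, but this fails for $N\ge3$ [6]. We determine the exact size of the failure. Put $\mathcal E_\sigma^*=\inf_{\mathbf C}\mathcal E_\sigma$.

**Theorem 6.** *Let $\theta=1$. Every $\sigma$-cycle satisfies*
$$\mathcal E_\sigma(x)\le\frac{\mathcal E^*_\sigma}{\sin^2(\pi/N)} .$$
*Every solvable family has an order $\sigma$ whose cycles satisfy*
$$\mathcal E_\sigma(x)\le\frac{N+1}3\,\mathcal E_\sigma^* .$$
*Both constants are optimal for every $N\ge3$, already for affine subspaces of Euclidean spaces.*

**Proof.** Here $t=1$ and $\mathcal E_\sigma(x)=4\|u^\sigma\|^2$. For centered $w$, Equation (3) gives
$$2\langle w,v\rangle=\langle(I-J_\sigma)w,(I-R_\sigma)v\rangle\le\|(I-J_\sigma)w\|\sqrt{\mathcal E_\sigma(v)} . \tag{14}$$
Taking $w=u^\sigma$ and using Equation (7), we get $4\|u^\sigma\|^2\le(1+\kappa^2)\mathcal E_\sigma^*$. This is the first bound.

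Next, put $e=\mathbb E\|u^\sigma\|^2$ and $g=\mathbb Eu^\sigma$. Equations (10) and (14) give $2e\le\|(I-J_\sigma)g\|\sqrt{\mathcal E_\sigma^*}$ for each $\sigma$. By averaging, the Cauchy–Schwarz inequality and Equation (5),
$$4e^2\le(1+m)\|g\|^2\,\mathbb E\mathcal E_\sigma^*\le(1+m)\,e\,\mathbb E\mathcal E_\sigma^* .$$
Hence the mean energy $4e$ of the cycles is at most $\frac{N+1}{3}\mathbb E\mathcal E_\sigma^*$. This implies the second bound.

For optimality, fix a centered $u\ne0$ and let $K$ be the set of centered $v$ with $\langle u,v\rangle=\|u\|^2$. Equation (9) holds with this $u$ for every order. Choose $v\in K$ such that $(I-R_\sigma)v$ is a multiple of $(I-J_\sigma)u$. By the case of equality in Equation (14),
$$\mathcal E_\sigma(v)=\frac{4\|u\|^4}{\|u\|^2+\|J_\sigma u\|^2}.$$
The lifted polygon with vertices $(v_i,Lv)$ has the same energy. By Lemma 3, the $\sigma$-cycles of the lifted family have energy at least $4\|u\|^2-o(1)$. Their ratio to $\mathcal E_\sigma^*$ is therefore at least
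$$1+\frac{\|J_\sigma u\|^2}{\|u\|^2}-o(1).$$
The regular polygon in Theorem 1 gives $1+\kappa^2$ for the prescribed order. The regular simplex formed by the rows of $\Pi$ gives $1+m=(N+1)/3$ for all orders at once. □

### 4.3. Inconsistent Multiple-Set Split Feasibility Problems

Let $U_i:H\to H_i$ be linear operators into Hilbert spaces, normalized so that $\|U_i\|\le1$. Let $Q_i\subset H_i$ be nonempty, closed and convex. The conditions $U_ix\in Q_i$ include the problem of Masad and Reich [15], whose consistent case is treated in [4] (Section 4.2). In this subsection, we replace $\Phi$ and $T_i$ by
$$\Phi(x)=\sum_{i=1}^N\operatorname{dist}^2(U_ix,Q_i),\qquad T_i=I-\theta U_i^*(I-P_{Q_i})U_i .$$

**Theorem 7.** *Every $\sigma$-cycle of these operators satisfies $\Phi(\bar x)\le(1+t^2+t^2\kappa^2)\Phi_*$. If every order has a cycle $x^\sigma$, then $\mathbb E\,\Phi(\bar x^\sigma)\le(1+t^2+t^2\Lambda^2)\Phi_*$.*

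**Proof.** Let $U=\operatorname{diag}(U_1,\dots,U_N)$ and put
$$q_i=P_{Q_i}U_ix_{\sigma(i)},\qquad u_i=\frac{q_i-U_ix_{\sigma(i)}}{1+t},\qquad w=U^*u,\qquad z_i=q_i-U_i\bar x .$$
The cycle equations give $(I-R_\sigma)x=2tw$. Hence $w$ is centered, and Equation (3) yields
$$z=(1+t)u+tU(J_\sigma-I)w. \tag{15}$$
Thus $\langle u,z\rangle=\beta(u)$, where the quadratic form $\beta(u)=(1+t)\|u\|^2-t\|U^*u\|^2$ satisfies $\beta(u)\ge\|u\|^2$. Since $w$ is centered, the projection inequality gives
$$\beta(u)\le\sum_i\langle u_i,v_i-U_ia\rangle\qquad(a\in H,\ v_i\in Q_i). \tag{16}$$

In particular, $\beta(u)\le\|u\|\sqrt{\Phi_*}$. Therefore both $u$ and the component of $z$ along $u$ have norm at most $\sqrt{\Phi_*}$. By Equation (15), the component of $z$ orthogonal to $u$ has norm at most $t\|(J_\sigma-I)w\|$. Consequently,
$$\Phi(\bar x)\le\|z\|^2\le(1+t^2)\Phi_*+t^2\|J_\sigma w\|^2, \tag{17}$$
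which proves the first assertion.

For the second, we may assume $\Phi_*=1$. Define $g$, $h^\sigma$ and $\eta$ as in the proof of Theorem 2. Averaging Equation (16) gives
$$\beta(g)+\eta^2\le\sum_i\langle g_i,v_i-U_ia\rangle.$$
As before, this implies $\|g\|\le1$ and $\eta\le1/2$. Now take $v=q^\sigma$ and $a=\bar x^\sigma$, and average over $\sigma$. Equations (15) and (5) give
$$\beta(g)+\eta^2\le\beta(g)-t\,\mathbb E\langle J_\sigma U^*g,U^*h^\sigma\rangle\le\beta(g)+t\sqrt m\,\eta .$$
Hence $\mathbb E\|J_\sigma w^\sigma\|^2\le(\sqrt m+\kappa\eta)^2\le\Lambda^2$, and Equation (17) completes the proof. □

**Remark 4.** The case $U_i=I$ is included, so the thresholds $N^{-1}$ and $N^{-3/4}$ are exact for split feasibility problems as well.

## 5. Concluding Remarks

We have measured how well the solutions of the projection case of the system in [4] serve as least-squares solutions. The worst ratio is known exactly for a prescribed order. For the best order of a solvable family, its excess over $1$ is known up to absolute constants, with the exact leading constant when $tN\to0$ and when $N\to\infty$ with $t^2N\ge2\pi^2$.

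Several questions remain. We have not found the leading constant at the critical scale $\theta\asymp N^{-3/4}$. The examples in Theorem 3 lie in dimension of order $N^2$ and do not consist of hyperplanes, so reordering may achieve more in a fixed dimension or for single linear equations. We have also not treated systems with nonzero bifunctions.
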